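\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}

\newcommand\R{{\mathbf{R}}}
\newcommand\Z{{\mathbf{Z}}}
\newcommand\E{{\mathbf{E}}}
\renewcommand\P{{\mathbf{P}}}
\newcommand\Ba{{\mathbf a}}
\newcommand\Be{{\mathbf e}}
\newcommand\Bv{{\mathbf v}}
\newcommand\Bw{{\mathbf w}}
\newcommand\Bx{{\mathbf x}}
\newcommand\By{{\mathbf y}}
\newcommand\Bz{{\mathbf z}}
\newcommand\eps{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\begin{document}

\title{Worst-Case Eigenvalue Repulsion for Discrete Perturbations of Large Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $M$ be a deterministic symmetric $n\times n$ matrix of norm at most $L$, where $L\ge n$, and let $N_n$ be a subgaussian Wigner matrix. We ask how likely the worst $M$ makes a very small eigenvalue gap of $M+N_n$. For lattice-valued noise, such as random signs, we find the logarithm of this probability asymptotically for gaps of size $L^{-t}\ge\exp(-n^{o(1)})$ with $t\to\infty$. The probability is $n^{-(1/2+o(1))t^2}$ up to $t=2\log L/\log n$, where quadratic repulsion takes over. For a cluster of $k+1$ eigenvalues, with $k$ fixed, the exponent is multiplied by $k(k+3)/4$. The upper bounds need no lattice assumption. We also show, for all $L\ge n$ and failure probabilities $\exp(-n^{1/7})\le\alpha\le1/n$, that the power of the norm in a gap bound of Luh, Vogel and Yu can be lowered from order $\log(1/\alpha)/\log n$ to order $\sqrt{\log(1/\alpha)/\log n}$.
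\end{abstract}

\maketitle

\section{Introduction}
Adding noise to a symmetric matrix pushes its eigenvalues apart. Let $M_n=M+N_n$, where $M$ is a deterministic real symmetric $n\times n$ matrix and $N_n$ is a symmetric matrix whose entries on and above the diagonal are independent copies of a random variable $\xi$. Write $\lambda_1\le\dots\le\lambda_n$ for the eigenvalues of $M_n$ and set
\[
\delta^{(k)}_{min}=\min_i(\lambda_{i+k}-\lambda_i),\qquad \delta_{min}=\delta^{(1)}_{min}.
\]
For Gaussian noise there are estimates on eigenvalue crowding that do not depend on $M$ \cite{APSSS}. For discrete noise, even the statement that $\delta_{min}>0$ with high probability is a theorem of Tao and Vu \cite{TV17}. Nguyen, Tao and Vu \cite{NTV} made it quantitative for $M$ of polynomial norm, and Luh, Vogel and Yu treated much larger $M$.

\begin{definition}
Throughout, $\xi$ has mean zero and variance one and is \emph{subgaussian}: there is a $K$ with $\P(|\xi|\ge t)\le2\exp(-t^2/K^2)$ for all $t>0$. We call $\xi$ \emph{lattice-valued} if $\xi\in g\Z$ almost surely for some $g>0$.
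\end{definition}

\begin{theorem}[{\cite[Theorem 1.3]{LVY}}]\label{thm:LVY}
If $\|M\|\le\exp(n^{1/16})$ and $\alpha=n^{-A}\ge\exp(-n^{2/15})$, then
\[
\P\big(\delta_{min}\le(C\|M\|\alpha^{-1}n^{7/6})^{-4A}\big)\le\alpha .
\]
\end{theorem}

This is far from what a dimension count suggests. Symmetric matrices with an eigenvalue of multiplicity $k+1$ have codimension
\[
d_k=k(k+3)/2
\]
\cite{vNW}, so for smooth noise one expects $\P(\delta^{(k)}_{min}\le\eps)$ to decay like $\eps^{d_k}$. How much of this repulsion can a large matrix destroy when the noise is discrete? To make the question precise, let
\[
P_k(L,\eps)=\sup_{\|M\|\le L}\P\big(\delta^{(k)}_{min}\le\eps\big).
\]
Our answer is that each of the $d_k$ conditions still has the same cost, to leading order in the exponent, and that this cost is an explicit function of $L$ and $\eps$. Define
\[
\Phi(a,b)=\min_{t\ge0}\Big\{\frac{t^2}{4}+(b-at)_+\Big\}=
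\begin{cases}b^2/(4a^2)&\text{if }b\le2a^2,\\ b-a^2&\text{if }b\ge2a^2.\end{cases}
\]
The minimum is attained at $\tau=\min\{b/a,2a\}$, and $\tau\le2\sqrt{\Phi(a,b)}$.

\begin{theorem}\label{thm:main}
Fix $\xi$ and $k\ge1$. There is a constant $C$ such that the following holds for all large $n$. Let $L=n^a\ge n$ and $\eps=n^{-b}$ with $\exp(-n^{1/40})\le\eps\le1/n$, and put
\[
\Delta=1+\tau+\tau^2\,\frac{\log\log(1/\eps)}{\log n}.
\]
Then
\[
P_k(L,\eps)\le n^{-d_k\Phi(a,b)+C\Delta}.
\]
If $\xi$ is lattice-valued, then also $P_k(L,\eps)\ge n^{-d_k\Phi(a,b)-C\Delta}$.
\end{theorem}

Here $a$ and $b$ may depend on $n$. If $b/a\to\infty$ and $\log(1/\eps)=n^{o(1)}$, then $\Delta=o(\Phi)$, so for lattice-valued noise the theorem determines $\log P_k$ asymptotically. The two branches of $\Phi$ give a log-normal regime and a regime of full repulsion.

\begin{corollary}\label{cor:regimes}
Fix $\xi$ and $k\ge1$.
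\begin{enumerate}
\item Suppose that $\xi$ is lattice-valued, $t\to\infty$, $t\le2\log L/\log n$ and $\log L=n^{o(1)}$. Then
\[
P_k(L,L^{-t})=n^{-(d_k/4+o(1))t^2}.
\]
\item Fix $a\ge1$. If $n$ is large, $\|M\|\le n^a$ and $\eps\ge\exp(-n^{1/40})$, then
\[
\P\big(\delta^{(k)}_{min}\le\eps\big)\le n^{d_ka^2+Ca}\,\eps^{d_k},
\]
where $C$ depends only on $\xi$ and $k$. For lattice-valued $\xi$ and $\eps\le n^{-2a^2}$, some $M$ attains this bound up to a factor $n^{O(a)}$.
\end{enumerate}
\end{corollary}

If we give up the leading constant, the gap may be arbitrarily small and the norm arbitrarily large. The correct power of the norm in Theorem \ref{thm:LVY} turns out to have order $\sqrt A$.

\begin{theorem}\label{thm:allnorms}
Let $n$ be large in terms of $\xi$, let $L\ge n$, and let $\alpha=n^{-A}$ satisfy $\exp(-n^{1/7})\le\alpha\le1/n$. Then
\[
P_1\big(L,\alpha L^{-40\sqrt A}\big)\le\alpha .
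\]
If $\xi$ is lattice-valued and $A\ge4$, then $P_1(L,L^{3-\sqrt A})>\alpha$.
\end{theorem}

For $M=0$, Campos, Jenssen, Michelen and Sahasrabudhe \cite{CJMS} bound the lower tail of $\lambda_{i+k}-\lambda_i$ with the power $\eps^k$, down to exponentially small $\eps$. Nguyen \cite[Corollary 1.13]{Ng} obtains the power $\eps^{k(k+1)/2-1}$. Corollary \ref{cor:regimes} gives the full power $\eps^{d_k}$, though with a polynomial prefactor that we do not optimize. For arbitrary $M$, Nguyen \cite[Theorem 1.16]{Ng} has crowding bounds on a fixed interval that are free of $\|M\|$, but for discrete noise they do not tend to zero with $\eps$. The recent bounds of Liang, Yu and Yu \cite{LYY} also allow any $M$, and concern exact rank.

The closest precedent for the log-normal regime concerns the least singular value when all $n^2$ entries of the noise are independent, a problem studied in \cite{TV10,Jain}. Jain, Sah and Sawhney \cite[Theorem 1.4]{JSS} showed that, for fixed $t$, a lazy sign perturbation of $\operatorname{diag}(L,\dots,L,0)$ has a singular value $O((\sqrt n/L)^t)$ with probability at least $c_tn^{-t(t-1)/4}$. Our lower bounds adapt their example. Most of the work below goes into the upper bounds.

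\section{Proof Strategy}\label{sec:strategy}
The arguments in \cite{TV17,NTV,LVY} delete one row and column and derive one linear condition from a small gap. We need all $d_k$ conditions.

Suppose that $\lambda_{i+k}-\lambda_i\le\eps$. Form the $n\times k$ matrix of orthonormal eigenvectors for $\lambda_i,\dots,\lambda_{i+k-1}$, and choose $k$ rows on which its minor is largest in absolute value. By Cramer's rule, its column space has a basis $\Bv_1,\dots,\Bv_k$ that restricts to the identity matrix on these rows and has all entries in $[-1,1]$. After a union bound over at most $n^{k+1}$ choices and a permutation of coordinates, we may fix $i$ and assume that these are the last $k$ rows. Write
\[
M_n=\begin{pmatrix}M_{n-k}&X\\X^T&B\end{pmatrix},\qquad X=(\Bx_1,\dots,\Bx_k),
\]
and let $\Bv_j'$ consist of the first $n-k$ coordinates of $\Bv_j$.

Let $\Bw$ be a unit eigenvector for $\lambda_i(M_{n-k})$. Choose $\lambda$ within $\eps$ of $\lambda_i(M_{n-k})$ and at distance at least $\eps/n$ from the spectrum of $M_{n-k}$. Set
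\[
G=(M_{n-k}-\lambda)^{-1},\qquad\text{so that}\qquad\|G\|\le n/\eps .
\]
The choices of $\Bw$, $\lambda$ and $G$ depend only on $M_{n-k}$. Interlacing places $\lambda_i(M_{n-k})$ in $[\lambda_i,\lambda_{i+k}]$, so $\|(M_n-\lambda)\Bv_j\|_2\le2\eps\sqrt n$. Reading off the two blocks,
\[
\Bx_j=\Be_j-G^{-1}\Bv_j'\ \text{ with }\ \|\Be_j\|_2\le2\eps\sqrt n,\qquad
|\Bx_l^T\Bv_j'+(B-\lambda)_{lj}|\le2\eps\sqrt n .
\]
Now $\|G^{-1}\Bw\|_2\le\eps$ and $\Bx_l^TG\Bx_j=\Be_l^TG\Be_j-(\Bv_l')^T\Be_j-\Bx_l^T\Bv_j'$. Hence
\begin{equation}\label{eq:conditions}
|\Bw^T\Bx_j|\le3\sqrt n\,\eps,\qquad|\Bx_l^TG\Bx_j-(B-\lambda)_{lj}|\le8n^2\eps\qquad(1\le l\le j\le k).
\end{equation}
These are $k$ linear and $k(k+1)/2$ quadratic conditions, $d_k$ in all. The columns $\Bx_j$ are independent of each other and of $M_{n-k}$ and $B$.

Section \ref{sec:structure} treats the linear conditions. Following Hal\'asz \cite{Hal}, we study the set of frequencies at which the characteristic function of $\Bw^T\Bx_j$ is large. The proofs in \cite{TV08,Jain,LVY} gain a fixed power of $n$ each time the scale is refined by a factor of roughly $L$. We show that the gains accumulate. If large frequencies occur on $j$ separated scales, then their set grows like a $j$-dimensional body as the threshold is relaxed, and the next refinement gains about $n^{j/2}$. Summing over $j$ produces the term $t^2/4$ in $\Phi$.

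Section \ref{sec:resolvent} treats the quadratic conditions. Decoupling the event itself, as in \cite{CTV}, would lose a constant factor in the exponent. We decouple the characteristic function instead, as is done in \cite{CJMS}. We then find a \emph{single} sparse vector $\Bz$ such that every frequency relevant to any of the quadratic conditions is a large frequency of the linear form with coefficients $G\Bz$. The vector $G\Bz$ satisfies nearly all rows of an eigenvector equation, and Section \ref{sec:structure} is set up to cover all such vectors at once.

\section{Auxiliary Results}
From now on $n$ is large, and $c,C$ and implied constants are positive and depend only on $\xi$ and $k$. For a vector $\Bv$ and an index set $I$, the restriction of $\Bv$ to $I$ is $\Bv_I$. Events defined by an existential quantifier are projections of Borel sets, so they are measurable in the completed probability space.

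\subsection{Concentration of Random Variables}
We use three standard facts. The symbol $\boldsymbol\xi$ denotes a vector of independent copies of $\xi$.

\begin{lemma}[{\cite[Corollary 4.4.8]{Ver18}}]\label{lem:norm}
There is a constant $C_0$ such that $\P(\|N_n\|>C_0\sqrt n)\le e^{-n}$.
\end{lemma}

\begin{lemma}[{\cite[Corollary 2.4]{RV}}]\label{lem:distance}
If $P$ is an orthogonal projection of rank $r$ and $\By$ is fixed, then $\P(\|P\boldsymbol\xi-\By\|_2<\sqrt r/2)\le2e^{-cr}$.
\end{lemma}

The last fact follows from the two tails of the bounded differences inequality \cite{McD}, applied to the Hamming distance $d_H(\cdot,\mathcal A)$.

\begin{lemma}\label{lem:hamming}
If $\mathcal A\subset\R^m$ is compact and nonempty and $d>0$, then $\P(\boldsymbol\xi\in\mathcal A)\,\P(d_H(\boldsymbol\xi,\mathcal A)\ge d)\le e^{-d^2/m}$.
\end{lemma}

\subsection{Anti-concentration and Level Sets}
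Let $\bar\xi$ be the difference of two independent copies of $\xi$. Since $\E\bar\xi^2=2$, we have $p:=\P(|\bar\xi|\ge1)>0$. The following is a variant of a quantity used in \cite{TV08}.

\begin{definition}
Let $\psi(t)=\E(1-\cos t\bar\xi)=1-|\E e^{it\xi}|^2$. For a vector $\Bv$ and $s,R>0$, define
\[
\|\Bv\|_\xi=\Big(\sum_i\psi(v_i)\Big)^{1/2},\qquad D_\Bv(s,R)=\frac1R\,\big|\{\theta\in[0,R]:\|\theta\Bv\|_\xi\le s\}\big| .
\]
\end{definition}

We have $0\le\psi(t)\le\min\{1,t^2\}$ and $\psi(t)=\frac12\E|1-e^{it\bar\xi}|^2$. It follows that $\|\cdot\|_\xi$ is continuous, even and subadditive, and that $\|\Bv\|_\xi\le\|\Bv\|_2$. It is not homogeneous. Also $D_\Bv(s,R)=D_{R\Bv}(s,1)$ and
\begin{equation}\label{eq:char}
|\E e^{i\langle\Bv,\boldsymbol\xi\rangle}|\le\exp(-\|\Bv\|_\xi^2/2).
\end{equation}
Write $\rho(\Bv,r)=\sup_y\P(|\langle\Bv,\boldsymbol\xi\rangle-y|\le r)$ for the L\'evy concentration function. The Fej\'er kernel
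\[
\varphi(x)=\Big(\frac{\sin(x/2)}{x/2}\Big)^2=\int_{-1}^1(1-|t|)e^{itx}\,dt
\]
is nonnegative and is at least $1/2$ on $[-1,1]$. Together with \eqref{eq:char}, this gives Esseen's inequality in the following form.

\begin{lemma}\label{lem:esseen}
For all $y\in\R$ and $s,R>0$,
\[
\E\varphi\big(R(\langle\Bv,\boldsymbol\xi\rangle-y)\big)\le\frac2R\int_0^Re^{-\|\theta\Bv\|_\xi^2/2}\,d\theta\le2D_\Bv(s,R)+2e^{-s^2/2},
\]
and $\rho(\Bv,1/R)$ is at most twice the middle expression.
\end{lemma}

\subsection{A Sampling Lemma}
The next lemma takes the place of a net, which is why no upper bound on $\|M\|$ appears in Section \ref{sec:structure}. Its proof is the double sampling argument of \cite{VC,HW}.

\begin{lemma}\label{lem:sampling}
Let $\Ba_1,\dots,\Ba_N\in\R^d$ be independent random vectors and $0<\beta\le1$. Let $\mathcal Y\subset\R^d$ be a Borel set with $\P(|\langle\Ba_i,\By\rangle|\le1)\le\beta$ for all $i$ and all $\By\in\mathcal Y$. Then
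\[
\P\big(\exists\By\in\mathcal Y:\ |\langle\Ba_i,\By\rangle|\le1\text{ for all }i\big)\le2(9N/\beta)^d(3\beta)^N .
\]
\end{lemma}

\begin{proof}
Let $J=\lceil1/\beta\rceil$. Take independent copies $\Ba_{i,1},\dots,\Ba_{i,J}$ of each $\Ba_i$ and independent uniform indices $j_i\in[J]$, and realize $\Ba_i$ as $\Ba_{i,j_i}$. Let $H(\By)=\{(i,j):|\langle\Ba_{i,j},\By\rangle|\le1\}$.

Condition on the indices and the selected vectors, and suppose that the event in the lemma holds with witness $\By$. The expected number of unselected pairs in $H(\By)$ is at most $N(J-1)\beta\le N$. So with conditional probability at least $1/2$, the set $H(\By)$ contains every $(i,j_i)$ and has size at most $3N$.

Now condition on the array instead. The set $H(\By)$ is determined by the position of $\By$ relative to at most $2NJ$ hyperplanes. It therefore takes at most $\sum_{r\le d}2^r\binom{2NJ}{r}\le(4NJ+1)^d\le(9N/\beta)^d$ values. By the AM--GM inequality, a fixed set of size at most $3N$ contains every $(i,j_i)$ with probability at most $(3/J)^N\le(3\beta)^N$.
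\end{proof}

\section{Structure of Partial Eigenvectors}\label{sec:structure}
In this section $L\ge n$ is arbitrary and $\|M\|\le L$. We take a parameter $\ell$ with $\log^2n\le\ell\le2n^{1/7}$ and set
\[
u=2\ell,\qquad U=\sqrt n/\ell,\qquad\kappa=\sqrt n/\ell^3,\qquad T=100nL,
\]
\[
\Pi(x)=\max_{r\in\Z_{\ge0}}\kappa^{-r(r+1)/2}\min\{1,T^{r+1}x\}.
\]
A nonzero $\Bv\in\R^n$ is a \emph{partial eigenvector} if, for some $\lambda\in[-3L,3L]$, the vector $(M_n-\lambda)\Bv$ has at most $n/\ell$ nonzero coordinates. Let $\mathcal E$ be the event $\|N_n\|\le L$. By Lemma \ref{lem:norm} it has probability at least $1-e^{-n}$. On $\mathcal E$ we have $\|M_n-\lambda\|\le5L$ for all $\lambda\in[-3L,3L]$.

\begin{proposition}\label{prop:structure}
With probability at least $1-e^{-cn}$, the event $\mathcal E$ holds and every partial eigenvector $\Bv$ satisfies
\[
D_\Bv(\ell,R)\le2\max\Big\{e^{-\ell},\ \Pi\Big(\frac1{R\|\Bv\|_2}\Big)\Big\}\qquad\text{for all }R>0 .
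\]
\end{proposition}

The proof has two probabilistic inputs, Lemmas \ref{lem:escape} and \ref{lem:compare}, after which it is deterministic. As in \cite{Ver14,LVY}, the independence in both inputs comes from a thin off-diagonal block.

\begin{lemma}\label{lem:escape}
With probability at least $1-e^{-cn}$, every unit partial eigenvector $\Bv$ has $\|\theta\Bv\|_\xi\ge U$ for some $\theta\in[0,T/2]$.
\end{lemma}

\begin{proof}
For $|S|\le3n/\ell$, the block $(M_n)_{S^c\times S}$ has independent entries. By Lemma \ref{lem:distance}, a given column of it is at distance at least $\sqrt n/3$ from the span of the others, except with probability $2e^{-cn}$. There are $e^{o(n)}$ choices of the set and the column, so we may assume this for all of them. We also assume $\mathcal E$.

Given $\Bv$ and its $\lambda$, let $S$ consist of the support of $(M_n-\lambda)\Bv$ and the positions of the $\lceil n/\ell\rceil$ coordinates of $\Bv$ that are largest in absolute value. Then $(M_n)_{S^c\times S}\Bv_S=-(M_n-\lambda)_{S^c\times S^c}\Bv_{S^c}$, so
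\[
\tfrac13\le\tfrac13\sqrt n\,\|\Bv\|_\infty\le\|(M_n)_{S^c\times S}\Bv_S\|_2\le5L\sqrt n\,\|\Bv_{S^c}\|_\infty .
\]
Hence at least $n/\ell$ coordinates satisfy $|v_i|\ge4/T$. For each of them, the mean of $\psi(\theta v_i)$ over $[0,T/2]$ is
\[
\E\Big(1-\frac{\sin(Tv_i\bar\xi/2)}{Tv_i\bar\xi/2}\Big)\ge\frac p2 .
\]
The mean of $\|\theta\Bv\|_\xi^2$ is therefore at least $pn/(2\ell)\ge U^2$.
\end{proof}

Next we show that a vector with a dense level set can be guessed from a few of its coordinates. This is a real-variable form of the counting idea of \cite{FJLS}. The comparison with a lazy random walk goes back to \cite{KKS}.

Let $\zeta$ have the law of $\bar\xi$ conditioned on $|\bar\xi|\ge1$. Put $\mu=\ell^3/n\le1$, and let each of $Y_1,\dots,Y_n$ be a sum of a Poisson$(\mu)$ number of copies of $\bar\xi$, with all of these variables independent. Then
\[
\E e^{it\zeta}\ge1-\psi(t)/p,\qquad\E e^{itY_j}=e^{-\mu\psi(t)}.
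\]
Set $q_j=Y_j/\zeta$. The law of $(q_1,\dots,q_n)$ does not depend on the vector to be guessed.

\begin{lemma}\label{lem:guess}
Let $\beta,\beta'\ge e^{-\ell}$, and let $\Bv\in\R^n$ satisfy $D_\Bv(u,1)\le\beta$ and $D_\Bv(U,2T)\ge\beta'$. Then there are $I\subset S\subset[n]$ with $|S|\le Cn/\ell$ such that
\begin{equation}\label{eq:guess}
\rho(\Bv_I,1)\le40\beta\qquad\text{and}\qquad\P\Big(\Big|v_i-\sum_{j\in I}q_jv_j\Big|\le\frac{\sqrt n}T\Big)\ge c_0\beta'\quad\text{for all }i\notin S,
\end{equation}
where $c_0>0$ is an absolute constant.
\end{lemma}

\begin{proof}
Write $f(\theta)=\|\theta\Bv\|_\xi^2$ and $f_I(\theta)=\|\theta\Bv_I\|_\xi^2$. Let $\gamma$ be the centered Gaussian measure on $\R$ of variance $T^2$, and let $\mathcal A=\{f\le U^2\}$. Bounding the Gaussian density from below on $[0,2T]$ gives $\gamma(\mathcal A)\ge\beta'/10$.

Place each index in $I$ independently with probability $1/\ell$. Then $\E f_I=f/\ell$. Since $1-e^{-x}\ge x/2$ on $[0,1]$, we also have $\E e^{-tf_I}\le e^{-tf/(2\ell)}$ for $0\le t\le1$. By Markov's inequality, each of the following fails with probability at most $1/5$:
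\[
|I|\le\frac{5n}\ell,\qquad\int_0^1e^{-f_I/2}\,d\theta\le10\beta,\qquad\int_{\mathcal A}\mu f_I\,d\gamma\le5\gamma(\mathcal A),\qquad\int_{f>6n/\ell}e^{-\mu f_I}\,d\gamma\le5e^{-3\ell}.
\]
Fix an $I$ satisfying all four. The second inequality and Lemma \ref{lem:esseen} give $\rho(\Bv_I,1)\le40\beta$. The third and Jensen's inequality give
\[
Z:=\int e^{-\mu f_I}\,d\gamma\ge e^{-5}\beta'/10 .
\]
The fourth, with $f\le n$, gives $\int fe^{-\mu f_I}\,d\gamma\le6nZ/\ell+5ne^{-3\ell}\le7nZ/\ell$. So at most $14n/(p\ell)$ indices $i$ satisfy $\int\psi(\theta v_i)e^{-\mu f_I}\,d\gamma>pZ/2$. Let $S$ consist of these indices and $I$.

For $i\notin S$, put $W=\zeta v_i-\sum_{j\in I}Y_jv_j$. Then
\[
\E e^{-T^2W^2/2}=\int\E e^{i\theta W}\,d\gamma\ge\int\Big(1-\frac{\psi(\theta v_i)}p\Big)e^{-\mu f_I}\,d\gamma\ge\frac Z2 .
\]
Thus $\P(|W|\le\sqrt n/T)\ge Z/2-e^{-n/2}\ge Z/4$. Since $|\zeta|\ge1$, this proves \eqref{eq:guess}.
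\end{proof}

We use this to compare two level sets of a partial eigenvector at consecutive scales.

\begin{lemma}\label{lem:compare}
There is a constant $C_1\ge80$ such that, with probability at least $1-2e^{-n}$, every partial eigenvector $\Bv$ satisfies
\begin{equation}\label{eq:compare}
D_\Bv(U,2TR)\le C_1\max\{D_\Bv(u,R),e^{-\ell}\}\qquad\text{for all }R>0 .
\end{equation}
\end{lemma}

\begin{proof}
Nonzero multiples of partial eigenvectors are partial eigenvectors, so it is enough to treat $R=1$. If $\Bv$ violates \eqref{eq:compare}, round the maximum up to a power of two, $\beta$. Then $e^{-\ell}\le\beta\le1/40$, and Lemma \ref{lem:guess} applies with $\beta'=C_1\beta/2$. Enlarge $S$ to contain the support of $(M_n-\lambda)\Bv$. We still have $|S|\le C_2n/\ell$, where $C_2$ does not depend on $C_1$.

There are at most $2\ell\,4^n$ triples $(\beta,I,S)$. Fix one. Let $\mathcal F$ be the event that $\mathcal E$ holds and that there are $\Bv$ satisfying \eqref{eq:guess} and $\lambda\in[-3L,3L]$ with $(M_n-\lambda)\Bv$ supported in $S$.

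For $i\notin S$, take copies $(q_{ij})_j$ of $(q_j)_j$, independent of each other and of $N_n$. Define a random linear map $Q:\R^S\to\R^n$ by
\[
(Q\By)_i=y_i\quad(i\in S),\qquad(Q\By)_i=\sum_{j\in I}q_{ij}y_j\quad(i\notin S).
\]
Let $\mathcal G$ be the event that some $\By\in\R^S$ and $\lambda\in\R$ satisfy
\[
\rho(\By_I,1)\le40\beta\qquad\text{and}\qquad|((M_n-\lambda)Q\By)_i|\le1\quad\text{for all }i\notin S .
\]
Fix a realization of $N_n$ in $\mathcal F$, with witness $\Bv$. With probability at least $(c_0\beta')^{n-|S|}$ over $Q$, we have $\|\Bv-Q\Bv_S\|_2\le n/T\le1/(5L)$. In that case $\By=\Bv_S$ witnesses $\mathcal G$. Hence
\[
\P(\mathcal G)\ge(c_0C_1\beta/2)^{n-|S|}\,\P(\mathcal F).
\]

To bound $\P(\mathcal G)$ from above, condition on $Q$ and on the entries of $N_n$ outside the block $S^c\times I$ and its transpose. For $i\notin S$, the quantity $((M_n-\lambda)Q\By)_i$ equals $\sum_{j\in I}(N_n)_{ij}y_j$ plus a fixed linear function of $(\By,\lambda\By)\in\R^{2|S|}$. These $n-|S|$ linear forms are independent. Lemma \ref{lem:sampling}, with $40\beta$ in place of $\beta$, yields
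\[
\P(\mathcal G)\le2(ne^\ell)^{2|S|}(120\beta)^{n-|S|}\le2e^{4C_2n}(120\beta)^{n-|S|}.
\]
Therefore $\P(\mathcal F)\le2e^{4C_2n}(240/(c_0C_1))^{n-|S|}$. If $C_1$ is large enough, the sum over all triples is at most $e^{-n}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:structure}]
Assume $\mathcal E$ and the conclusions of Lemmas \ref{lem:escape} and \ref{lem:compare}. By scaling, we may take $\|\Bv\|_2=1$. Write
\[
F(\theta)=\|T\theta\Bv\|_\xi,\qquad D=D_{T\Bv},\qquad V(s,R)=R\,D(s,R).
\]
Then $D$ satisfies \eqref{eq:compare}, and by continuity $F$ takes every value in $[0,U]$ on $[0,1/2]$. Fix $R>0$. It suffices to show that either $D(\ell,R)\le2e^{-\ell}$, or
\begin{equation}\label{eq:goal}
D(\ell,R)\le2\kappa^{-r(r+1)/2}\min\{1,T^r/R\}\qquad\text{for some integer }r\ge0 .
\end{equation}

Let $0<R'\le R$ and cover $[0,R]$ by at most $2R/R'$ closed intervals of length $R'$. In each interval that meets $\{F\le\ell\}$, subtracting the least point of the intersection moves the intersection into $\{F\le u\}\cap[0,R']$. Thus
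\begin{equation}\label{eq:monotone}
D(\ell,R)\le2D(u,R').
\end{equation}
We may therefore assume that $D(u,R')>e^{-\ell}$ for all $R'\le R$.

Put $x_0=0$ and $R_0=1$. For $j\ge1$ define
\[
x_j=\min\{\theta\ge R_{j-1}:F(\theta)\le u\},\qquad R_j=Tx_j,
\]
where $\min\emptyset=\infty$. Let $r$ be the largest index with $x_r\le R$. For $1\le j\le r$ we have $x_j\ge T^{j-1}$ and $V(u,x_j)=V(u,R_{j-1})$. Also $V(u,R)\le V(u,R_r)$. By our assumption, \eqref{eq:compare} gives
\begin{equation}\label{eq:volume}
V(U,2R_j)\le2C_1T\,V(u,x_j)\qquad(1\le j\le r).
\end{equation}
Let $m=\lceil2C_1\kappa\rceil$, and note that $um=O(U/\ell)$.

\smallskip
\emph{Step 1. For each $0\le j\le r$ there are points $\omega_{j,0},\dots,\omega_{j,m-1}\in[0,R_j/2]$ such that}
\begin{equation}\label{eq:digits}
F(\omega_{j,t})=4ut,\qquad F(\omega_{j,t}+\eta)\ge4ut-u\quad\text{whenever }|\eta|\le x_j .
\end{equation}
For $j=0$ this holds because $4um\le U$. For $j\ge1$, let $F_j(\theta)$ be the minimum of $F$ on $[\theta,\theta+x_j]$. This function is continuous and $F_j(0)=0$.

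Suppose that $F_j<4um$ throughout $[0,R_j/4]$. For each integer $0\le i\le T/12$, pick a point of $[3ix_j,(3i+1)x_j]$ where $F<4um$. The translates of $\{F\le u\}\cap[0,x_j]$ by these points are disjoint. With $s=5um$, we get $V(s,R_j)\ge TV(u,x_j)/12$. Let $J=\lceil25C_1\rceil$, so that $3Js\le U$. Translate $\{F\le s\}\cap[0,R_j]$ by $J$ points of $[0,1/2]$ at which $F$ equals $0,3s,\dots,3(J-1)s$. By subadditivity these translates are disjoint and lie in $\{F\le U\}$. So $V(U,2R_j)\ge JTV(u,x_j)/12$, which contradicts \eqref{eq:volume}.

Consequently, for each $t<m$ there is a $\theta\in[0,R_j/4]$ with $F_j(\theta)=4ut$. Let $\omega_{j,t}$ minimize $F$ on $[\theta,\theta+x_j]$. If $|\eta|\le x_j$, then adding one of $0,\pm x_j$ to $\omega_{j,t}+\eta$ returns it to this interval. Since $F(x_j)\le u$, we obtain \eqref{eq:digits}.

\smallskip
\emph{Step 2. Let $j_0=\lceil\sqrt\ell\rceil$. For $0\le j\le\min\{r,j_0\}$,}
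\begin{equation}\label{eq:growth}
V(U,2R_j)\ge m^{j+1}V(u,R_j).
\end{equation}
Translate $\{F\le u\}\cap[0,R_j]$ by the $m^{j+1}$ sums $\omega_{0,t_0}+\dots+\omega_{j,t_j}$. Since $R_0+\dots+R_j\le2R_j$, the translates lie in $[0,2R_j]$. On each of them $F\le u+4um(j+1)=O(U/\sqrt\ell)$, so $F\le U$.

Suppose that the translates indexed by distinct sequences $(t_i)$ and $(t_i')$ meet. Let $i$ be the last index at which the sequences differ, say with $t_i>t_i'$. Then
\[
\omega_{i,t_i}+\eta=\omega_{i,t_i'}+\theta'-\theta,
\]
where $F(\theta),F(\theta')\le u$ and $\eta$ collects the terms of lower index. We have $\eta=0$ if $i=0$, and $|\eta|\le R_{i-1}\le x_i$ otherwise. By \eqref{eq:digits}, $4ut_i-u\le4ut_i'+2u$, which is impossible. This proves \eqref{eq:growth}.

\smallskip
\emph{Step 3. Iteration.} For $j=0$, \eqref{eq:growth} gives $V(u,R_0)\le2/m\le1/\kappa$. For $1\le j\le\min\{r,j_0\}$, combining \eqref{eq:growth} with \eqref{eq:volume} gives $V(u,R_j)\le T\kappa^{-j-1}V(u,R_{j-1})$. Hence, in this range,
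\[
V(u,R_j)\le T^j\kappa^{-(j+1)(j+2)/2},\qquad D(u,x_j)\le\frac{V(u,R_{j-1})}{T^{j-1}}\le\kappa^{-j(j+1)/2}.
\]
At $j=j_0$ the last bound would be smaller than $e^{-\ell}$, so $r<j_0$. Now
\[
D(\ell,R)\le V(u,R_r)/R\le\kappa^{-r(r+1)/2}T^r/R .
\]
Also $D(\ell,R)\le2\kappa^{-r(r+1)/2}$: this is trivial if $r=0$, and otherwise follows from \eqref{eq:monotone} with $R'=x_r$. These two bounds give \eqref{eq:goal}.
\end{proof}

\section{Structure of the Resolvent}\label{sec:resolvent}
Here $G$ is any deterministic symmetric $n\times n$ matrix. Let $h$ be an integer that is large in terms of $\xi$, and assume that $m:=h^6<n$. We identify $\R^m$ with the vectors in $\R^n$ supported on $[m]$. Let $Y,Y'\in\R^m$ be independent copies of $\boldsymbol\xi$, and define
\[
\mathcal B(R)=\big\{\theta\in[-R,R]:\ \P\big(\|\theta G(Y-Y')\|_\xi\le2h^3\big)\ge e^{-3h}\big\}.
\]
For a given $\theta\in\mathcal B(R)$, the good values of $Y-Y'$ may be rare, and they depend on $\theta$. Nevertheless, one vector serves all $\theta$.

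\begin{lemma}\label{lem:common}
If $R\|G\|\le e^h$, then there is a $\Bz\in\R^m$ with $\|\Bz\|_2\ge1$ such that $\|\theta G\Bz\|_\xi\le h^5$ for every $\theta\in\mathcal B(R)$.
\end{lemma}

\begin{proof}
Take a longest sequence $\theta_1,\dots,\theta_J$ in $\mathcal B(R)$ whose $2^J$ subset sums are pairwise more than $Re^{-h}$ apart. The sums lie in an interval of length $JR$, so $2^J-1\le Je^h$ and hence $J\le2h$. By maximality, every $\theta\in\mathcal B(R)$ can be written as
\begin{equation}\label{eq:span}
\theta=\sum_{j\le J}s_j\theta_j+\eta,\qquad s_j\in\{-1,0,1\},\quad|\eta|\le Re^{-h}.
\end{equation}

By Fubini's theorem and the subgaussian tail, for each $j$ there is a $\By_j\in\R^m$ such that
\[
\mathcal A_j=\{\By\in[-h,h]^m:\|\theta_jG(\By-\By_j)\|_\xi\le2h^3\}
\]
satisfies $\P(Y\in\mathcal A_j)\ge e^{-3h}-2me^{-h^2/K^2}\ge e^{-4h}$. Put $d=\lceil3h^{7/2}\rceil$. Lemma \ref{lem:hamming} gives $\P(d_H(Y,\mathcal A_j)\ge d)\le e^{-5h}$. So with probability at least $1/2$, the vector $Y$ lies in $[-h,h]^m$ and is within Hamming distance $d$ of every $\mathcal A_j$.

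Let $\mathcal W$ be the set of vectors in $(e^{-h}\Z\cap[-2h,2h])^m$ with at most $d$ nonzero coordinates. Then $|\mathcal W|\le(m(4he^h+1))^d\le e^{2hd}$. For $Y$ as above, subtract a Hamming-nearest point of $\mathcal A_j$ and round the coordinates of the difference toward zero, obtaining $\Bw_j\in\mathcal W$. The rounding error has Euclidean norm at most $e^{-h}h^3$, and $\|\theta_jG\|\le e^h$. Hence
\begin{equation}\label{eq:label}
\|\theta_jG(Y-\By_j-\Bw_j)\|_\xi\le3h^3\qquad(1\le j\le J).
\end{equation}
By the pigeonhole principle, there is a fixed tuple $(\Bw_1,\dots,\Bw_J)$ for which the set $\Omega$ of points of $[-h,h]^m$ satisfying \eqref{eq:label} has probability at least $\frac12e^{-4h^2d}$. Since $h^2d=O(h^{11/2})$ and $m=h^6$,
\[
\P(Y,Y'\in\Omega)\ge\tfrac14e^{-8h^2d}>(1-p)^m\ge\P(\|Y-Y'\|_2<1).
\]
So some difference $\Bz$ of two points of $\Omega$ has $1\le\|\Bz\|_2\le2h^4$. By \eqref{eq:label}, $\|\theta_jG\Bz\|_\xi\le6h^3$ for all $j$. For any $\theta\in\mathcal B(R)$, \eqref{eq:span} now gives $\|\theta G\Bz\|_\xi\le12h^4+\|\Bz\|_2\le h^5$.
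\end{proof}

With this vector, the probability of the system \eqref{eq:conditions} splits into one factor for each condition.

\begin{proposition}\label{prop:joint}
Suppose that $2R\|G\|\le e^h$, and let $\Bz$ be given by Lemma \ref{lem:common} for $\mathcal B(2R)$. Let $\Bx_1,\dots,\Bx_k\in\R^n$ be independent, each a deterministic translate of a copy of $\boldsymbol\xi$. Then for all $\Bw\in\R^n$ and all real numbers $\gamma_{lj}$,
\[
\P\Big(|\Bw^T\Bx_j|\le\frac1R,\ |\Bx_l^TG\Bx_j-\gamma_{lj}|\le\frac1R\ \text{ for all }l\le j\Big)
\le C\Big(D_\Bw(h^5,R)^k\,D_{G\Bz}(h^5,2R)^{k(k+1)/2}+e^{-h}\Big).
\]
\end{proposition}

\begin{proof}
Let $q=k(k+1)/2$ and $\Lambda=\prod_j\varphi(R\Bw^T\Bx_j)$. Bound each indicator by twice a Fej\'er kernel, and expand the $q$ kernels that belong to the quadratic conditions. The probability is then at most
\[
2^{d_k}R^{-q}\int_{[-R,R]^q}|\chi(\Theta)|\,d\Theta,\qquad\chi(\Theta)=\E\Big[\Lambda\exp\Big(i\sum_{l\le j}\theta_{lj}\Bx_l^TG\Bx_j\Big)\Big].
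\]
Lemma \ref{lem:esseen} and independence give $|\chi|\le\E\Lambda\le(2D_\Bw(h^5,R)+e^{-h})^k$ everywhere.

Set $\theta'_{lj}=\theta_{lj}$ for $l<j$ and $\theta'_{jj}=2\theta_{jj}$. By Lemma \ref{lem:common}, the set of $\Theta$ for which all $\theta'_{lj}$ lie in $\mathcal B(2R)$ has measure at most $(4RD_{G\Bz}(h^5,2R))^q$. It remains to show that $|\chi(\Theta)|\le e^{-h}$ whenever some $\theta'_{lj}\notin\mathcal B(2R)$.

The weight $\Lambda$ is an average of characters $\exp(i\sum_rt_r\Bw^T\Bx_r)$, so we may replace it by one such character. Let $Y$ be the random part of the first $m$ coordinates of $\Bx_l$, and let $W$ be the random part of the last $n-m$ coordinates of $\Bx_j$. View both as vectors in $\R^n$, and condition on everything else. The total phase is $\theta'_{lj}W^TGY$ plus a function of $Y$ alone and a function of $W$ alone. By the Cauchy--Schwarz inequality in $W$ and by \eqref{eq:char}, the squared modulus of the conditional expectation is at most
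\[
\E_{Y,Y'}\big|\E_We^{i\theta'_{lj}W^TG(Y-Y')}\big|\le\E\exp\Big(-\tfrac12\big\|(\theta'_{lj}G(Y-Y'))_{[m]^c}\big\|_\xi^2\Big).
\]
Outside an event of probability $e^{-3h}$, we have $\|\theta'_{lj}G(Y-Y')\|_\xi^2>4m$. Deleting $m$ coordinates lowers this by at most $m$. The right side is therefore at most $e^{-3h}+e^{-3m/2}\le e^{-2h}$.
\end{proof}

\section{Eigenvalue Gaps}
\subsection{Upper Bounds}
We return to the notation of Section \ref{sec:strategy}. Sections \ref{sec:structure} and \ref{sec:resolvent} are applied in dimension $n-k$, and $\kappa$, $T$ and $\Pi$ refer to that dimension.

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:main}]
Let
\[
h=\lceil d_k\log(1/\eps)\rceil,\qquad\ell=h^5,\qquad R=1/(8n^2\eps).
\]
Then $\log^2n\le\ell=O(n^{1/8})$, $h^6\le(n-k)/\ell$ and $2R\|G\|\le\eps^{-2}\le e^h$. Condition on $B$ and on a minor $M_{n-k}$ that satisfies the conclusion of Proposition \ref{prop:structure}. In particular $\|M_{n-k}\|\le2L$, so $|\lambda|\le3L$.

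Let $\Bz$ be as in Proposition \ref{prop:joint}. Since $(M_{n-k}-\lambda)G\Bz=\Bz$ has at most $h^6$ nonzero coordinates, $G\Bz$ is a partial eigenvector of $M_{n-k}$, and $\|G\Bz\|_2\ge1/(5L)$. The unit vector $\Bw$ is also a partial eigenvector. Both $1/R$ and $5L/(2R)$ are at most $T^2\eps$. The function $\Pi$ is nondecreasing, and $\Pi(T^2\eps)\ge\eps\ge e^{-\ell}$. Hence
\[
D_\Bw(\ell,R)\le2\Pi(T^2\eps),\qquad D_{G\Bz}(\ell,2R)\le2\Pi(T^2\eps).
\]
Apply Proposition \ref{prop:joint} to \eqref{eq:conditions}. The error $e^{-h}$ and the probability $e^{-cn}$ of a bad minor are both at most $\eps^{d_k}$. The union bound from Section \ref{sec:strategy} gives
\begin{equation}\label{eq:upper}
P_k(L,\eps)\le Cn^{k+1}\,\Pi(T^2\eps)^{d_k}.
\end{equation}

It remains to compare $\Pi$ with $\Phi$. We have $T\le n^{a+2}$ and $\kappa=n^{1/2-\eta}$, where $0\le\eta\le2/5$ and $\eta=O(\log\log(1/\eps)/\log n)$. So $-\log_n\Pi(T^2\eps)$ is at least the minimum, over integers $r\ge0$, of
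\[
H(r)=\Big(\frac12-\eta\Big)\frac{r^2}2+\big(b-(a+2)(r+3)\big)_+ .
\]
Let $r$ be a minimizer. If $r\ge1$, then $H(r)\le H(r-1)$ forces both $(2r-1)/20\le a+2$ and $b>(a+2)(r+2)$. Thus $r=O(\tau)$, and in particular $r=O(a)$. Take $t=(a+2)(r+3)/a=r+O(1)$ in the definition of $\Phi$. This gives
\[
\Phi(a,b)\le H(r)+O(1+r+\eta r^2)\le H(r)+O(\Delta).
\]
Substituting into \eqref{eq:upper} finishes the proof.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:allnorms}]
Take $k=1$ and $\ell=2(n-1)^{1/7}$, so that $\kappa\ge n^{1/15}$ and $T\le L^3$. We keep only the linear condition in \eqref{eq:conditions}. Proposition \ref{prop:structure} and Lemma \ref{lem:esseen} give, for every $\eps>0$ and every integer $t\ge1$,
\[
P_1(L,\eps)\le Cn^2\big(\Pi(3\sqrt n\,\eps)+e^{-\ell}\big)\le Cn^2\big(3\sqrt n\,\eps T^t+\kappa^{-t^2/2}+e^{-\ell}\big).
\]
The second inequality comes from separating $r<t$ and $r\ge t$ in the definition of $\Pi$. Choose $t=\lceil11\sqrt A\rceil\le12\sqrt A$ and $\eps=\alpha L^{-40\sqrt A}$. Each of the three terms in parentheses is then at most $\alpha n^{-3}$.
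\end{proof}

\subsection{Lower Bounds}
As in \cite{JSS}, we expand a Schur complement in powers of $1/L$. Two things are different here. The location of the cluster is allowed to depend on the noise, which saves one condition. The corner of $M$ is chosen by the pigeonhole principle, so we never need the distribution of the coefficients.

\begin{proposition}\label{prop:lower}
Let $\xi$ be lattice-valued. For all $L\ge n$, $\eps>0$ and integers $t\ge0$,
\[
P_k(L,\eps)\ge\Big((C\sqrt n)^{-(t+1)(t+2)/2}\min\{1,\eps L^t\}\Big)^{d_k}.
\]
\end{proposition}

\begin{proof}
Suppose that $\xi\in g\Z$, and divide $N_n$, $L$ and $\eps$ by $g$. This changes $\eps L^t$ by a factor $g^{-t-1}$, which $C$ absorbs. Now $N_n$ has integer entries. Put $\sigma=C_0\sqrt n/g$, so that $L\ge12\sigma$ for large $n$. We work on the event $\|N_n\|\le\sigma$, which has probability at least $1/2$. Write
\[
N_n=\begin{pmatrix}N'&X\\X^T&N''\end{pmatrix},\qquad F(z,\lambda)=N''-\sum_{j\ge0}z^{j+1}X^T(\lambda-N')^jX,
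\]
where $N''$ has size $k+1$. For complex $|z|\le1/(6\sigma)$ and $|\lambda|\le2\sigma$, we have $\|F\|\le4\sigma/3$ and $\|\partial_\lambda F\|\le1/9$. So the iterates of $\lambda\mapsto F_{11}(z,\lambda)$, started at $0$, converge uniformly to an analytic function $\lambda(z)$ with $\lambda(z)=F_{11}(z,\lambda(z))$. Each iterate has integer Taylor coefficients, and hence so does the limit.

The symmetric matrix $\Gamma(z)=\lambda(z)I-F(z,\lambda(z))$ therefore has integer Taylor coefficients. Moreover $\Gamma_{11}=0$ and $\|\Gamma(z)\|\le4\sigma$. By Cauchy's estimates, the other $d_k$ entries of $\Gamma(1/L)$ on and above the diagonal lie in the deterministic set
\[
\Sigma=\Big\{\sum_{j\ge0}c_jL^{-j}:\ c_j\in\Z,\ |c_j|\le(6\sigma)^{j+1}\Big\}.
\]
The terms with $j\ge t$ contribute at most $2(6\sigma)^{t+1}L^{-t}$ in absolute value. So $\Sigma$ can be covered by $\mathcal N$ intervals of length $\eps/(2k+2)$, where
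\[
\mathcal N\le\Big(1+\frac{8(k+1)(6\sigma)^{t+1}}{\eps L^t}\Big)\prod_{j=0}^{t-1}3(6\sigma)^{j+1}\le\frac{(C\sqrt n)^{(t+1)(t+2)/2}}{\min\{1,\eps L^t\}} .
\]
Among the $\mathcal N^{d_k}$ resulting boxes, choose the one most likely to contain $\Gamma(1/L)$, and let $B_0$ be a value of $\Gamma(1/L)$ in that box. Then $\|B_0\|\le L$, and $\|B_0-\Gamma(1/L)\|\le\eps/2$ with probability at least $\frac12\mathcal N^{-d_k}$.

Take $M=\operatorname{diag}(LI_{n-k-1},B_0)$ and write $\lambda=\lambda(1/L)$, which is real. For $\By\in\R^{k+1}$,
\[
(M_n-\lambda)\begin{pmatrix}-(L+N'-\lambda)^{-1}X\By\\\By\end{pmatrix}=\begin{pmatrix}0\\(B_0-\Gamma(1/L))\By\end{pmatrix}.
\]
On the event just described, $\|(M_n-\lambda)\Bv\|_2\le\frac\eps2\|\Bv\|_2$ for all $\Bv$ in a subspace of dimension $k+1$. By the min--max principle, $M_n$ has $k+1$ eigenvalues in $[\lambda-\eps/2,\lambda+\eps/2]$.
\end{proof}

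For the lower bound in Theorem \ref{thm:main}, take $t=\lceil\tau\rceil$ in Proposition \ref{prop:lower}. Then
\[
-\log_nP_k(L,\eps)\le d_k\Big(\frac{\tau^2}4+b-a\tau\Big)+O\Big(1+\tau+\frac{\tau^2}{\log n}\Big)\le d_k\Phi(a,b)+O(\Delta).
\]
For the lower bound in Theorem \ref{thm:allnorms}, take $k=1$ and $t=\lfloor\sqrt A\rfloor-2$. Then
\[
P_1\big(L,L^{3-\sqrt A}\big)\ge P_1(L,L^{-t})\ge n^{-(t+1)(t+2)}>n^{-A}.
\]
This completes the proofs of both theorems.

Finally, part (1) of Corollary \ref{cor:regimes} is the case $b=at\le2a^2$ of Theorem \ref{thm:main}. In part (2) we have $\Delta=O(a)$ for large $n$, and $\Phi(a,b)\ge b-a^2$ with equality when $b\ge2a^2$. For $\eps>1/n$ the bound in part (2) exceeds $1$.

\end{document}
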